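# No Bounded Density Makes the Worst-Case Bias of Voronoi Weighting $o(n^{-2/d})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** OSYN is a recent method that computes a lower confidence bound on the true error of a model from $n$ labeled points and a generator. It weights each test point by the probability of its Voronoi cell. We show that these weights are biased for every bounded density on Euclidean $\mathbb R^d$, even when the test set is i.i.d. and the generator is perfect. For infinitely many $n$, the largest bias over all error regions is at least a constant times $n^{-2/d}$. Nothing is assumed about smoothness, support or tails. For a uniform distribution on any set of finite positive volume, the rate worsens to $n^{-1/d}$. Both exponents are optimal for $d\ge3$. Consequently, for every bounded density in dimension $d\ge5$ and all binary labels with noise bounded away from $1/2$, some fixed classifier violates the OSYN bound, taken without its clipping heuristic, with probability tending to one along a subsequence of sample sizes. No correction of size $o(n^{-2/d})$ repairs the bound.

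## 1 Introduction

Labels are expensive, while samples from a generative model are cheap. Hoang Thanh, Nguyen, Tran and Than [1] use such samples to bound the true error of a trained model from below. They divide the data space into cells, allocate synthetic points according to the cell probabilities, and compare synthetic and real losses within each cell.

The proof of their bound treats the partition as fixed in advance. Their method, OSYN, instead uses the Voronoi cells of the test points. This choice puts a labeled point in every cell, but it also makes the weight of a point depend on where the point lies. One might expect this to matter only for contrived distributions. We ask:

- **(Q1)** *Is there any density for which the bound survives on the Voronoi partition, for all classifiers?*
- **(Q2)** *How large a correction is needed?*
- **(Q3)** *Can a perfect generator remove the problem?*

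The difficulty in (Q1) is that the density is arbitrary. For smooth densities, a Taylor expansion identifies the bias. A rough density has no such expansion, and its small-scale oscillations might cancel the bias created at larger scales. We rule this out for all bounded densities.

The paper makes three contributions:

- *Lower bound:* For no bounded density is the worst-case bias $o(n^{-2/d})$. For no uniform distribution on a set of finite positive volume is it $o(n^{-1/d})$. Both facts follow from an inverse theorem: small bias forces the top of the density to be regular (Theorem 1).
- *Sharpness:* Gaussian mixtures attain the first rate when $d\ge3$, and the cube attains the second (Theorem 2).
- *Consequence for OSYN:* Take a perfect generator, unclipped counts, and binary labels with noise bounded away from $1/2$. Then for every bounded density in dimension $d\ge5$, the bound fails for some classifier (Theorem 3).

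## 2 Related Work

**Measure of Voronoi cells.** Devroye, Györfi, Lugosi and Walk [2] proved, for every density, that $n$ times the expected probability of the cell centered at $x$ tends to one for almost every $x$ under that density. By Scheffé's lemma, the bias studied here therefore tends to zero. Sharpnack [3] extended this consistency to covariate shift. Theorem 1 limits how fast the convergence can be. The uneven attraction of points in nearest-neighbor graphs is also studied under the name of hubness [4].

**Bias of matching estimators.** Voronoi weighting is nearest-neighbor matching, here with equal source and target distributions. The closest results are the $n^{-2/d}$ bias expansions of Abadie and Imbens [5] and of Viel, Truquet and Yamane [6]. They require a smooth density, a smooth regression function, and a target supported in the interior of the source support. The upper bounds in [6] also cover common supports. Viel [7] treats unbounded supports and proves minimax lower bounds driven by poor overlap. To our knowledge, no earlier result bounds the bias from below for each individual density without smoothness assumptions.

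**Techniques.** The covering by cones is due to Stone [8]. Testing an equation against a truncation of its solution is De Giorgi's idea; see [9] for a nonlocal version. Theorem 1 has the form of the saturation theorems of approximation theory [10]. The main new step uses convexity of the Poisson void probability to control downward oscillations of the density by upward ones.

## 3 Voronoi Weights on a Test Set

### 3.1 Preliminaries

**Notations:** $B(x,r)$ is the open Euclidean ball, $B_r=B(0,r)$, and $|B|$ is the volume of $B$. We write $u_+=\max(u,0)$ and $\mu(f)=\int f\,d\mu$. All sets and functions are Borel.

**Problem setting:** Let $X_1,\dots,X_n$ be i.i.d. with law $P$ and density $p$ on $\mathbb R^d$. Let $V_1,\dots,V_n$ be their Voronoi cells. Define
$$
\nu_n(A)=\mathbb E\sum_{i=1}^n P(V_i)\,\mathbf 1_A(X_i),\qquad \mathrm{TV}_n=\sup_A|\nu_n(A)-P(A)| .
$$
If a classifier errs exactly on $A$, its true error is $P(A)$ and its Voronoi-weighted test error has mean $\nu_n(A)$. Thus $\mathrm{TV}_n$ is the worst-case bias. Equivalently, $\nu_n$ is the law of the nearest neighbor of a fresh point drawn from $P$.

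Dilating the space does not change $\mathrm{TV}_n$. A bounded density can therefore be normalized to have essential supremum one.

### 3.2 Theoretical bounds for the bias

#### 3.2.1 Lower bound

**Theorem 1.** *For each $d\ge1$ there are $\varepsilon,\kappa\in(0,1)$, depending only on $d$, with the following property. Let $p$ be a density on $\mathbb R^d$ with $\operatorname{ess\,sup}p=1$, and let $f=(p-1+\varepsilon)_+$. Then for every $\alpha\in(0,2]$,*
$$
\limsup_{n\to\infty}\,n^{\alpha/d}\,\mathrm{TV}_n\ \ge\ \kappa\alpha\,\limsup_{w\to0}\frac{\|f(\cdot+w)-f\|_2^2}{|w|^\alpha}. \tag{1}
$$
*In particular:*

*(i) for every bounded density, $\limsup_n n^{2/d}\,\mathrm{TV}_n>0$;*

*(ii) for the uniform distribution on any set of finite positive volume, $\limsup_n n^{1/d}\,\mathrm{TV}_n>0$.*

The proof is in Appendix A. We note three points.

- The bound concerns each individual distribution, rather than the worst member of a class.
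- With $\alpha=2$, inequality (1) shows that $\mathrm{TV}_n=O(n^{-2/d})$ forces $f$ into the Sobolev space $H^1$.
- The existence of a density cannot be dropped. For the uniform law on a sphere in dimension $d\ge2$, rotation invariance gives $\nu_n=P$.

#### 3.2.2 Asymptotic sharpness

**Theorem 2.** *Let $d\ge3$, and let $p$ be a finite mixture of nondegenerate Gaussian densities. Then, in $L^1(\mathbb R^d)$,*
$$
n^{2/d}\Big(\frac{d\nu_n}{dy}-p\Big)\ \longrightarrow\ -\lambda_d\,\Delta\big(p^{1-2/d}\big),\qquad \lambda_d=\frac{\Gamma(2+2/d)}{2(d-2)|B_1|^{2/d}} .
$$
*For the uniform distribution on $[0,1]^d$, we have $\mathrm{TV}_n=O(n^{-1/d})$.*

The limit comes from a Taylor computation of the kind used in [5, 6]. Its role here is to show that neither exponent in Theorem 1 can be improved.

## 4 Consequences for OSYN

We study OSYN under the following idealized conditions.

- The test set $S=\{(X_i,Y_i)\}_{i\le n}$ is i.i.d. from a law $P_0$ whose feature density is $p$. Labels are binary and the loss is the zero-one loss.
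- The generator is $P_0$ itself, and may be sampled without limit.
- The cells are $V_i\times\{0,1\}$. Given $S$, the counts $(g_1,\dots,g_n)$ are multinomial with $g=g(n)\ge n$ trials and probabilities $P(V_i)$, as Theorem 1 of [1] requires. They are not clipped afterwards.
- The synthetic set $G$ has $g_i$ points in cell $i$, chosen to maximize the bound.

Let $F(P_0,h)$ be the true error of a classifier $h$. Put $\ell_i=\mathbf 1\{h(X_i)\ne Y_i\}$ and $e_h(x)=\Pr(Y\ne h(x)\mid X=x)$. For fixed $\delta_1,\delta_2\in(0,1)$, the bound of [1] is
$$
\mathrm{LB}_n=\big(\sqrt{T-\mathsf B+\mathsf D}-\sqrt{\mathsf D}\big)^2,\qquad T=\frac1g\sum_{i}\sum_{u\in G_i}\big(\ell(u)-|\ell(u)-\ell_i|\big).
$$
Here $G_i$ is the part of $G$ in cell $i$, $\ell(u)$ is the loss at $u$, and
$$
\mathsf B^2=\tfrac12\ln(1/\delta_2)\sum_i(g_i/g)^2,\qquad \mathsf D=\hat a\ln(1/\delta_1)/g .
$$
The number $\hat a$ is the largest of the conditional errors $a_i$ of the cells. The side conditions of [1] are $T\ge\mathsf B$, $\sum_iP(V_i)a_i^2>0$, and $\delta_1>\exp(-g\sum_iP(V_i)a_i^2/\hat a^2)$. We set $\mathrm{LB}_n=0$ if one of them fails. The intended guarantee is that $\mathrm{LB}_n\le F(P_0,h)$ with probability at least $1-\delta_1-\delta_2$.

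**Theorem 3.** *Under these conditions, every $h$ with $F(P_0,h)>0$ satisfies*
$$
\mathrm{LB}_n=\nu_n(e_h)+O_{\Pr}(n^{-1/2}). \tag{2}
$$
*Suppose also that $p$ is bounded, $d\ge5$, and $\inf_x|\Pr(Y=1\mid X=x)-\frac12|>0$. Then for every sequence $0\le \xi_n=o(n^{-2/d})$ there is a classifier $h$, not depending on $n$, such that*
$$
\limsup_{n\to\infty}\ \Pr\big(\mathrm{LB}_n>F(P_0,h)+\xi_n\big)=1 .
$$
*If $P$ is uniform on a set of finite positive volume, the same conclusion holds, under the same condition on the labels, for $d\ge3$ and $0\le\xi_n=o(n^{-1/d})$.*

**An explicit example.** Let $d\ge5$, let $P$ be standard Gaussian, and take $Y=\mathbf 1\{x_1>0\}$ and $h=\mathbf 1\{x_1>1\}$. The error region is a slab. Theorem 2 and (2) give, in probability,
$$
n^{2/d}\big(\mathrm{LB}_n-F(P_0,h)\big)\ \longrightarrow\ \lambda_d\Big(1-\frac2d\Big)\int_{\{x_1=1\}}p^{1-2/d}\ >0 .
$$
For this linear classifier, the failure probability tends to one along the full sequence.

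**Size of the correction.** Let $p$ be a Gaussian mixture as in Theorem 2, with $d\ge5$, and let $K>\frac12\lambda_d\|\Delta p^{1-2/d}\|_1$. By Theorem 2 and (2), for each fixed $h$ the quantity $\mathrm{LB}_n-Kn^{-2/d}$ is a lower bound with probability tending to one. So $n^{-2/d}$ is the right order of the correction for these distributions.

## 5 Conclusion

Voronoi weighting distorts every bounded density, and $n^{-2/d}$ is the best rate that any of them can achieve when $d\ge3$. In dimension five and above this exceeds the deviation term of OSYN. A perfect generator does not help, because the bias comes from the partition. The same cells can be used without bias in other ways, for example in the leave-one-out rule of Leluc, Portier, Segers and Zhuman [11].

The results have three limitations. First, Theorem 1 gives infinitely many bad sample sizes, and we do not know whether all large sizes are bad for every bounded density. Second, unbounded densities remain open. Third, the implementation in [1] clips the counts towards $g/n$. That step leaves the hypotheses of their theorem, and our asymptotic results cover neither it nor their finite-sample experiments.

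## Appendix A. Proofs for Main Results

Unless stated otherwise, $C$ and $\kappa$ are positive constants that depend only on $d$ and may change between lines. In integrals involving two points $x,y$, we write $r=|x-y|$. Put $m_r(x)=\int_{B(x,r)}p$.

The plan for Theorem 1 is as follows. Where a smoothed version of $p$ is close to its maximum, it satisfies an approximate Laplace equation (Lemma 5). The errors involve the local oscillation of $p$, and Lemmas 2–4 bound this by the upward oscillation alone. The truncation $f$ retains all upward oscillations, so an energy estimate for $f$ can absorb the errors.

### A.1 Poissonization and cones

Let $\psi_n(m)=n(1-m)^{n-1}$. A point $x$ lies in the cell of $y$ when $B(x,r)$ contains no other sample point. Also, $m_{|X-y|}(y)$ is uniform on $[0,1]$ when $X\sim P$. Hence
$$
\frac{d\nu_n}{dy}(y)-p(y)=p(y)\int p(x)\big[\psi_n(m_r(x))-\psi_n(m_r(y))\big]dx . \tag{3}
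$$
For $t>0$ and $N=t^{-d}$, define
$$
J_t(x,y)=Np(x)p(y)\big[e^{-Nm_r(x)}-e^{-Nm_r(y)}\big],\qquad \beta_t(y)=\int J_t(x,y)\,dx,\qquad b(t)=\|\beta_t\|_1 .
$$
The function $\beta_t$ is the sum of (3) over $n\ge1$ with Poisson weights $e^{-N}N^n/n!$. Therefore $b\le2$ and $b(t)\le2\sup_{n\ge N/2}\mathrm{TV}_n+2e^{-N/8}$. For $\alpha\in(0,2]$ this gives
$$
\limsup_{t\to0}t^{-\alpha}b(t)\le 8\limsup_{n\to\infty} n^{\alpha/d}\,\mathrm{TV}_n . \tag{4}
$$

Call $p$ *admissible* if it is integrable and $0\le p\le1$, whatever its total mass. The definition of $\beta_t$ makes sense for all such $p$. Replacing $p$ by $p(s\,\cdot)$ preserves admissibility and replaces $\beta_t$ by $\beta_{ts}(s\,\cdot)$.

**Lemma 1.** *For every integrable $p\ge0$, every $y$ and every $N>0$,*
$$
N\int e^{-Nm_r(y)}p(x)\,dx=1-e^{-N\|p\|_1},\qquad N\int e^{-Nm_r(x)}p(x)\,dx\le C .
$$

*Proof.* For the identity, substitute $m=m_r(y)$. For the inequality, cover $\mathbb R^d$ by $C$ cones with apex $y$ and angular diameter less than $\pi/3$. If $x,z$ lie in one cone and $0<|z-y|\le|x-y|$, then $|x-z|<|x-y|$. So $m_r(x)$ is at least the mass of that cone within distance $r$ of $y$. Substituting this mass shows that each cone contributes at most one. ∎

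### A.2 Upward oscillations control downward oscillations

In Sections A.2 and A.3, $p$ is any admissible function. Put $\varepsilon_0=2^{-d-3}$. For a ball $B$ of radius $s$, let $\chi_B=(1-\operatorname{dist}(\cdot,B)/s)_+$. If $c\in[1-\varepsilon_0,1]$, then $c-p\ge-\varepsilon_0$, and so
$$
\int_Bp\le\frac{|B|}2\quad\Longrightarrow\quad\int\chi_B\,(c-p)\ge\Big(\frac12-2^d\varepsilon_0\Big)|B|\ge\frac{|B|}4 . \tag{5}
$$

**Lemma 2.** *There are $R,C_0\ge1$, depending only on $d$, such that for each admissible $p$ and each $c\in[1-\varepsilon_0,1]$ some Lipschitz function $\phi$ satisfies*
$$
\phi\ge\mathbf 1_{B_{4R}}-C_0\mathbf 1_{B_{2R}},\qquad|\phi(z)|+|\nabla\phi(z)|\le C_0e^{-\kappa|z|},\qquad\int\phi\,(c-p)\le C_0\int_{B_R}|\beta_1| .
$$

*Proof.* Put $q=c-p$, $Q_r(x)=\int_{B(x,r)}q$ and $e_c(r)=e^{-c|B_r|}$. Define
$$
k_c(z)=\int_{\{x:\,|x-z|<|x|\}}e_c(|x|)\,dx .
$$
The domain of integration is a half-space at distance $|z|/2$ from the origin. So $k_c$, extended continuously to $z=0$, is Lipschitz with $k_c+|\nabla k_c|\le Ce^{-\kappa|z|}$. The half-space contains $B(5z/8,|z|/8)$, which gives
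$$
k_c(z)\ge|B_{|z|/8}|\;e_c(3|z|/4). \tag{6}
$$

Let $\rho(y)=\int p(x)e^{-m_r(x)}dx$. By Lemma 1, $p(\rho-1)\le\beta_1$. We have $\int c\,e_c(r)\,dx=1$, and convexity gives $e^{-m_r(x)}\ge e_c(r)(1+Q_r(x))$. Hence
$$
\rho(y)-1\ \ge\ \int e_c(r)\big[c\,Q_r(x)-q(x)(1+Q_r(x))\big]dx=\int\phi_y\,q ,
$$
where
$$
\phi_y(z)=c\,k_c(z-y)-e_c(|z-y|)\big(1+Q_{|z-y|}(z)\big).
$$
Since $|q|\le1$, the function $z\mapsto Q_{|z-y|}(z)$ is bounded in absolute value by the volume of $B_{|z-y|}$. Its gradient is bounded by twice the surface area of that ball. Thus $|\phi_y|+|\nabla\phi_y|\le Ce^{-\kappa|z-y|}$.

By (6), the second term of $\phi_y$ is negligible compared with the first as $|z-y|\to\infty$, uniformly in $p$ and $c$. Choose $R\ge1$ such that $\phi_y(z)\ge k_c(z-y)/2$ whenever $|z-y|\ge R$.

Suppose first that $\int_{B_R}p>|B_R|/2$. Then some $y\in B_R$ has $\rho(y)-1\le2|B_R|^{-1}\int_{B_R}|\beta_1|$. The function $\phi_y$ is nonnegative outside $B_{2R}$, at least $\kappa$ on $B_{4R}\setminus B_{2R}$, and at least $-C$ everywhere. A fixed multiple of $\phi_y$ has the required properties.

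Otherwise take $\phi=\chi_{B_{4R}}-4\cdot8^d\chi_{B_R}$. By (5), $\int\phi\,q\le|B_{8R}|-8^d|B_R|=0$. ∎

Fix $a\ge d+3$ with $2^a\ge2C_0$. For Lipschitz $\phi$, put
$$
H(z)=(1+|z|)^{-a},\qquad\|\phi\|_H=\operatorname{ess\,sup}\frac{|\phi|+|\nabla\phi|}{H}.
$$
Let $\gamma_t$ be the centered Gaussian density with covariance $t^2I$. Write $\gamma=\gamma_1$ and $p_t=\gamma_t*p$. From $H(z+w)\le H(z)/H(w)$ we get
$$
H*\gamma_t+H*|t\nabla\gamma_t|\le CH\qquad(0<t\le1). \tag{7}
$$
Define the local oscillation
$$
\omega(x)=\int_0^1\!\!\int H(z)\,\big|p_t(x+z)-p_1(x)\big|\,dz\,\frac{dt}{\sqrt t}.
$$
Define $\omega_+(x)$ in the same way, with the positive part in place of the absolute value. Then $\omega_+\le\omega\le C$.

**Lemma 3.** *Let $q=p_1(0)-p$ and $q_t=\gamma_t*q$, and evaluate $\omega,\omega_+$ at $0$. If $\|\phi\|_H\le1$ and $0<\tau\le1$, then:*

*(i) $|\int\phi\,(q-q_\tau)|\le C\sqrt\tau\,\omega$;*

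*(ii) $|\int\phi\,q|\le C\omega$;*

*(iii) $\int\phi\,q\ge-C\sqrt{\omega\,\omega_+}$, provided that $\phi\ge0$.*

*Proof.* Since $\partial_tq_t=t\Delta q_t$,
$$
\int\phi\,(q-q_\tau)=\int_0^\tau\!\!\int\nabla\phi\cdot t\nabla q_t\,dz\,dt .
$$
Write $\nabla q_t=\nabla\gamma_{\sqrt3t/2}*q_{t/2}$ and apply (7). The absolute value of the right side is at most $C\int_0^\tau\!\int H|q_{t/2}|\,dz\,dt\le C\sqrt\tau\,\omega$. This proves (i).

Some $\tau\le1$ satisfies $\int H|q_\tau|\le\omega$, so (i) implies (ii).

For each $\tau\le1$, some $t\le\tau$ satisfies $\int H(-q_t)_+\le\omega_+/\sqrt\tau$. For $\phi\ge0$, part (i) then gives $-\int\phi\,q\le C\sqrt\tau\,\omega+\omega_+/\sqrt\tau$. Take $\tau=\omega_+/\omega$, or let $\tau\to0$ if $\omega_+=0$. ∎

With $t_j=2^j/(2R)$, define the local bias
$$
\mathfrak b(x)=\sum_{j\ge0}2^{-ja}\int_{B(x,2^j)}|\beta_{t_j}| .
$$
Because $a\ge d+3$, we have $\|\mathfrak b\|_1\le C\sum_j8^{-j}b(t_j)$.

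**Lemma 4.** *If $p_1(x)\ge1-\varepsilon_0$, then $\omega(x)\le C\omega_+(x)+C\mathfrak b(x)$.*

*Proof.* Translate so that $x=0$. Put $c=p_1(0)$ and $q=c-p$. Apply Lemma 2 to $p(t_j\,\cdot)$ and scale back. This gives functions $\phi_j$ with
$$
\phi_j\ge\mathbf 1_{B_{2^{j+1}}}-C_0\mathbf 1_{B_{2^j}},\qquad|\phi_j|+|\nabla\phi_j|\le Ce^{-\kappa|z|/2^j},\qquad\int\phi_j\,q\le C_0\int_{B_{2^j}}|\beta_{t_j}| .
$$
Since $2^a\ge2C_0$,
$$
\sum_{j\ge0}2^{-ja}\phi_j\ \ge\ -C_0\mathbf 1_{B_1}+2^{a-1}\sum_{j\ge1}2^{-ja}\mathbf 1_{B_{2^j}}\ \ge\ \tfrac12H-C_0\mathbf 1_{B_1}.
$$
Also $\sum_j2^{-ja}e^{-\kappa|z|/2^j}\le CH(z)$, and $\int\gamma q=0$ by the choice of $c$. For a suitable constant $C$, the function $\Phi=2\sum_j2^{-ja}\phi_j+C\gamma$ therefore satisfies
$$
\Phi\ge H,\qquad\|\Phi\|_H\le C,\qquad\int\Phi\,q\le C\mathfrak b(0).
$$
If $\|\phi\|_H\le1$, then $\Phi-\phi\ge0$. Lemma 3(iii) applied to this difference yields
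$$
\int\phi\,q\le C\mathfrak b+C\sqrt{\omega\,\omega_+}.
$$
Taking $\phi$ to be a fixed multiple of $\gamma_t*H$, we get the same bound for $\int Hq_t$, for all $t\le1$. Now use $|q_t|=q_t+2(-q_t)_+$ and integrate in $t$:
$$
\omega\le C\mathfrak b+C\sqrt{\omega\,\omega_+}+2\omega_+ .
$$
Young's inequality finishes the proof. ∎

### A.3 An approximate Laplace equation

**Lemma 5.** *For each $\eta>0$ there are $\vartheta\in(0,1]$, $\varepsilon_\eta\in(0,\varepsilon_0]$ and $C_\eta$, depending only on $d$ and $\eta$, with the following property. For every admissible $p$ one can write $\Delta p_1=\operatorname{div}W+Z$, where $W$ is a smooth vector field and*
$$
|W|\le\eta\,\omega,\qquad|Z|\le C_\eta\big(\omega^2+\gamma*|\beta_\vartheta|\big)\qquad\text{on }\{p_1\ge1-\varepsilon_\eta\}.
$$

*Proof.* Let $\vartheta\in(0,1]$ and $N=\vartheta^{-d}$. Put $\Lambda_r(m)=\exp(-N\max\{m,|B_r|/2-1\})$, and define
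$$
J^0=N^2e^{-N|B_r|}\big(m_r(y)-m_r(x)\big),\qquad\tilde J=Np(x)p(y)\big[\Lambda_r(m_r(x))-\Lambda_r(m_r(y))\big].
$$
Let $J^1=\tilde J-J^0$ and $J^2=J_\vartheta-\tilde J$. Then
$$
\gamma*\beta_\vartheta=I^0+I^1+I^2,\qquad I^i(z)=\iint\gamma(z-y)J^i(x,y)\,dx\,dy .
$$
All constructions below commute with translations. We therefore estimate at the origin, assuming $c=p_1(0)\ge1-\varepsilon_0$. As before, $q=c-p$ and $\omega=\omega(0)$.

*Step 1: the linear term.* By Fubini's theorem, $\int J^0(x,\cdot)\,dx=L_\vartheta*p$, where $L_\vartheta=\vartheta^{-d}L(\cdot/\vartheta)$ and
$$
L(z)=\int e_1(|x|)\big[\mathbf 1_{B(0,|x|)}(z)-\mathbf 1_{B(x,|x|)}(z)\big]dx=e_1(|z|)-k_1(z).
$$
This kernel is radial, decays exponentially, and has integral zero. Moreover,
$$
\sigma:=-\frac1{2d}\int|z|^2L(z)\,dz=\frac1{2d}\int e_1(|x|)\,|B_{|x|}|\,|x|^2dx>0 .
$$
Taylor's formula gives $\gamma*L_\vartheta=-\sigma\vartheta^2\Delta\gamma+\vartheta^3\operatorname{div}\Psi$, where
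$$
\Psi(x)=-\frac12\int\!\!\int_0^1zL(z)(1-u)^2(z\cdot\nabla)^2\gamma(x-u\vartheta z)\,du\,dz .
$$
Each component of $\Psi$ has integral zero and $H$-norm at most $C$, uniformly in $\vartheta$. By Lemma 3(ii),
$$
I^0=-\sigma\vartheta^2\Delta p_1+\vartheta^3\operatorname{div}(\Psi*p),\qquad|\Psi*p(0)|\le C\omega . \tag{8}
$$

*Step 2: the nonlinear term.* For almost every $m\in[0,|B_r|]$,
$$
\big|\Lambda_r'(m)+Ne^{-N|B_r|}\big|\le C_\vartheta\,e^{-|B_r|/2}\min\{1,|B_r|-m\}.
$$
Indeed, for $m>|B_r|/2-1$ the left side is $Ne^{-Nm}(1-e^{-N(|B_r|-m)})$. For smaller $m$ we have $\Lambda_r'=0$ and $|B_r|-m\ge1$.

Put $v=1-p$. Since
$$
J^1=N\int_{m_r(y)}^{m_r(x)}\big[p(x)p(y)\Lambda_r'(m)+Ne^{-N|B_r|}\big]dm,
$$
we obtain
$$
|J^1|\le C_\vartheta\,e^{-|B_r|/2}\,|m_r(x)-m_r(y)|\,\Theta(x,y),
$$
where
$$
\Theta(x,y)=\min\Big\{1,\ v(x)+v(y)+\int_{B(x,r)}v+\int_{B(y,r)}v\Big\}.
$$
As $J^1$ is antisymmetric, $I^1=\operatorname{div}W^1$ for the smooth field
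$$
W^1(z)=\frac12\iint\!\!\int_0^1(x-y)\,\gamma\big(z-x-u(y-x)\big)\,J^1(x,y)\,du\,dx\,dy .
$$
We have $|m_r(x)-m_r(y)|\le|Q_r(x)|+|Q_r(y)|$ with $Q_r=\mathbf 1_{B_r}*q$. Use the symmetry in $x$ and $y$, and put $w=y-x$. The rapid decay of $\gamma$ and of $e^{-|B_r|/2}$ gives
$$
|W^1(0)|\le C_\vartheta\iint H(x)^2H(w)^3\,|Q_{|w|}(x)|\,\Theta(x,x+w)\,dx\,dw .
$$

Split $q=q_\tau+(q-q_\tau)$ with $0<\tau\le1$, and let $r=|w|$. By (7), the function $\gamma_\tau*\mathbf 1_{B(x,r)}$ has $H$-norm at most $C/(\tau H(x)H(w))$. So Lemma 3(ii) gives
$$
|\mathbf 1_{B_r}*q_\tau(x)|\le\frac{C\omega}{\tau H(x)H(w)} .
$$
For any function $\zeta$ with $|\zeta|\le1$, the function $\mathbf 1_{B_r}*(\zeta H^2)$ has $H$-norm at most $C(1+r)^{d+a}\le CH(w)^{-2}$. Here we use that $\nabla\mathbf 1_{B_r}$ is a measure on the sphere, of total mass equal to its area. Lemma 3(i) and duality give
$$
\int H(x)^2\,|\mathbf 1_{B_r}*(q-q_\tau)(x)|\,dx\le C\sqrt\tau\,\omega\,H(w)^{-2}.
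$$
Finally, for each $K\ge1$,
$$
\iint H(x)H(w)\,\Theta(x,x+w)\,dx\,dw\le \frac CK+C_K(1-c).
$$
This holds because the region $|x|,|w|\le K$ contributes at most $C_K\int_{B_{3K}}v$, and $\int\gamma v=1-c$. Altogether,
$$
|W^1(0)|\le C_\vartheta\,\omega\,\Big[\sqrt\tau+\frac1\tau\Big(\frac1K+C_K(1-c)\Big)\Big]. \tag{9}
$$

*Step 3: balls of low mass.* Call a ball $B$ *thin* if $\int_Bp<|B|/2-1$. Let $R_*$ be the infimum of the radii $s$ such that $B_s$ contains a thin ball. Thin balls have volume greater than $2$, and $p$ is integrable, so $\kappa\le R_*<\infty$.

Take a thin ball $B\subset B_{2R_*}$. Then $\|\chi_B\|_H\le CR_*^a$, while $\int\chi_B\,q\ge1/2$ by (5). Lemma 3(ii) gives $\omega\ge\kappa R_*^{-a}$.

The difference $e^{-Nm_r(x)}-\Lambda_r(m_r(x))$ lies between $0$ and $e^{-Nm_r(x)}$, and it vanishes unless $B(x,r)$ is thin. The same holds at $y$. Lemma 1, applied with $N/2$, yields
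$$
\Big|\int J^2(x,y)\,dx\Big|\le C\sup\Big\{\exp\Big(-\frac N2\int_Bp\Big):\ B\text{ thin},\ y\in\overline B\Big\}.
$$
Suppose $|y|\le R_*/2$. By the definition of $R_*$, a thin ball with $y\in\overline B$ has radius at least $R_*/4$. It therefore contains a ball of radius $R_*/5$ whose closure contains $y$. That smaller ball lies in $B_{9R_*/10}$, so it is not thin. Hence $\int_Bp\ge|B_{R_*/5}|/2-1$.

For $|y|>R_*/2$, bound the supremum by one and use the tail of $\gamma$. We obtain
$$
|I^2(0)|\le C_\vartheta\,e^{-\kappa R_*}\le C_\vartheta R_*^{-2a}\le C_\vartheta\,\omega^2 . \tag{10}
$$

*Step 4: choice of parameters.* Put
$$
W=\sigma^{-1}\big(\vartheta\,\Psi*p+\vartheta^{-2}W^1\big),\qquad Z=\sigma^{-1}\vartheta^{-2}\big(I^2-\gamma*\beta_\vartheta\big).
$$
Then $\Delta p_1=\operatorname{div}W+Z$. Choose $\vartheta$ small, then $\tau$ small, then $K$ large, and finally $\varepsilon_\eta$ small. By (8) and (9), $|W(0)|\le\eta\omega$ whenever $1-c\le\varepsilon_\eta$. The bound on $Z$ follows from (10). ∎

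### A.4 Proof of Theorem 1

For admissible $p$ and $0<\varepsilon\le\varepsilon_0$, put
$$
f_t=(p_t-1+\varepsilon)_+,\qquad E(t)=t^2\int|\nabla f_t|^2,\qquad E^*(s)=\sup_{0<t\le s}E(t).
$$
Each $f_t$ is Lipschitz, is at most $\varepsilon$, and has compact support because $p_t$ vanishes at infinity. Also $E^*(s)\le C\|p\|_2^2<\infty$.

*Step 1: comparing scales.* We have
$$
\frac d{dt}\|f_t\|_2^2=2t\int f_t\,\Delta p_t=-\frac{2E(t)}t .
$$
Let $t<s$ and $u=\sqrt{s^2-t^2}$. Jensen's inequality gives $f_s\le\gamma_u*f_t$. Expanding the square, we get
$$
\iint\gamma_u(x-y)\big(f_t(y)-f_s(x)\big)^2dx\,dy\ \le\ \|f_t\|_2^2-\|f_s\|_2^2=2\int_t^sE(r)\frac{dr}r .
$$
Moreover, $\iint\gamma_u(x-y)(f_s(y)-f_s(x))^2dx\,dy\le d\,E(s)$. The triangle inequality yields
$$
\|f_t-f_s\|_2^2\le C\int_t^sE(r)\frac{dr}r+CE(s). \tag{11}
$$

*Step 2: bounding the oscillation.* Let $U=\{p_1>1-\varepsilon\}$. For $x\in U$,
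$$
\big(p_t(x+z)-p_1(x)\big)_+\le|f_t(x+z)-f_1(x)| .
$$
By (11), for $t\le1$ the right side has $L^2(dx)$ norm at most $C\big(1+|z|+\sqrt{\ln(1/t)}\big)\sqrt{E^*(1)}$. Minkowski's inequality gives $\int_U\omega_+^2\le CE^*(1)$.

Lemma 4 and $\omega\le C$ imply $\omega^2\le C\omega_+^2+C\mathfrak b$ on $U$. Therefore
$$
\Omega:=\int_U\omega^2\le C_1\big(E^*(1)+\|\mathfrak b\|_1\big),
$$
where $C_1$ depends only on $d$, and in particular not on $\varepsilon$.

*Step 3: the energy estimate.* Apply Lemma 5 with $\eta=1/(4\sqrt{C_1})$. Fix $\varepsilon\le\varepsilon_\eta$ such that $\varepsilon C_\eta C_1\le1/4$. Now $\vartheta$ and $\varepsilon$ depend only on $d$. Testing the equation against $f_1$ gives
$$
\begin{aligned}
E(1)&=-\int f_1\Delta p_1=\int\nabla f_1\cdot W-\int f_1Z\\
&\le\eta\sqrt{E(1)\,\Omega}+\varepsilon C_\eta\big(\Omega+b(\vartheta)\big)\\
&\le\tfrac12E^*(1)+\tfrac12\|\mathfrak b\|_1+Cb(\vartheta).
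\end{aligned}
$$
Let $p$ now be the density in the theorem, and apply this inequality to $p(s\,\cdot)$. This replaces $E(t)$ and $b(t)$ by $s^{-d}E(st)$ and $s^{-d}b(st)$. Hence, for every $s>0$,
$$
E(s)\le\tfrac12E^*(s)+C\tilde b(s),\qquad\tilde b(s)=b(\vartheta s)+\sum_{j\ge0}8^{-j}b(t_js).
$$
Take the supremum over smaller scales. Since $E^*$ is finite, we obtain
$$
E^*(s)\le C\sup_{s'\le s}\tilde b(s'). \tag{12}
$$

*Step 4: conclusion.* Let $M$ be the left side of (1), which we may assume finite. By (4) and $b\le2$, the function $t^{-\alpha}b(t)$ is bounded on $(0,\infty)$. Since $\sum_j8^{-j}2^{j\alpha}\le2$, the reverse Fatou lemma, (4) and (12) give
$$
\limsup_{s\to0}s^{-\alpha}E(s)\le CM .
$$
As $t\to0$, $f_t\to f$ in $L^2$. With $s=|w|$, inequality (11) therefore gives
$$
\|f(\cdot+w)-f\|_2^2\le C\|f-f_s\|_2^2+CE(s)\le C\int_0^sE(r)\frac{dr}r+CE(s).
$$
Dividing by $s^\alpha$ and letting $s\to0$ bounds the upper limit on the right of (1) by $CM/\alpha$. This proves (1).

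For (i), the function $f$ is a nonzero element of $L^2$, so $\|f(\cdot+w)-f\|_2>0$ for some $w$. For every positive integer $k$,
$$
\|f(\cdot+w/k)-f\|_2\ge\frac1k\|f(\cdot+w)-f\|_2 .
$$
Thus the right side of (1) is positive for $\alpha=2$.

For (ii), $f$ is $\varepsilon$ times an indicator function. So $\|f(\cdot+w)-f\|_2^2=\varepsilon\|f(\cdot+w)-f\|_1$. The same subdivision argument in $L^1$ makes the right side of (1) positive for $\alpha=1$. ∎

### A.5 Proof of Theorem 2

Here constants may depend on the mixture. Each Gaussian component, and hence $p$, satisfies $|\nabla^jp(x)|\le C(1+|x|)^jp(x)$ for $j=1,2$. Fix $y$, and put $s=\kappa/(1+|y|)$ with $\kappa$ small. On $B(y,2s)$ we then have
$$
p(y)/2\le p\le2p(y),\qquad|\nabla^jp|\le Cp(y)s^{-j}.
$$
Let $u=np(y)|B_s|$. For $n\ge6$ and $j\le2$, we have $|\psi_n^{(j)}(m)|\le n^{j+1}e^{-nm/2}$. We split the integral in (3) at $r=s$.

If $r\ge s$, each of $B(x,r)$ and $B(y,r)$ contains a ball of radius $s$ lying in $B(y,2s)$. So both have mass at least $u/(2n)$. By Lemma 1 with $N=n/4$, this range contributes at most $Ce^{-u/8}$.

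If $r<s$, hold $r$ fixed and put $\mu=np(y)|B_r|$. The function
$$
x\mapsto p(x)\big[\psi_n(m_r(x))-\psi_n(m_r(y))\big]
$$
vanishes at $y$. On $B(y,r)$ its Hessian is bounded by $Cnp(y)s^{-2}(1+\mu)^2e^{-\mu/4}$. The linear Taylor term averages to zero on $\partial B(y,r)$, so the spherical mean is at most $r^2$ times this bound in absolute value. In polar coordinates the volume element is $d\mu/(np(y))$, and $r^2/s^2=(\mu/u)^{2/d}$. This range therefore contributes at most $Cu^{-2/d}$.

Combining the two ranges gives
$$
n^{2/d}\Big|\frac{d\nu_n}{dy}(y)-p(y)\Big|\le C(1+|y|)^2p(y)^{1-2/d},
$$
which is integrable for $d\ge3$.

For fixed $y$ and $\mu$, as $n\to\infty$, the spherical mean equals
$$
np(y)\,\frac{r^2}{2d}\Big\{e^{-\mu}\Big[(\mu^2-2\mu)\frac{|\nabla p|^2}{p^2}-\mu\frac{\Delta p}p\Big](y)+o(1)\Big\}.
$$
Substitute $r^2=(\mu/(np(y)|B_1|))^{2/d}$ and integrate in $\mu$ by dominated convergence. The pointwise limit of $n^{2/d}(d\nu_n/dy-p)$ is
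$$
-\frac{\Gamma(2+2/d)}{2d\,|B_1|^{2/d}}\;p^{-2/d}\Big(\Delta p-\frac2d\,\frac{|\nabla p|^2}p\Big)=-\lambda_d\,\Delta\big(p^{1-2/d}\big).
$$
Dominated convergence in $y$ gives convergence in $L^1$.

For the cube, let $s$ be half the distance from $y$ to the boundary. The range $r<s$ contributes zero, and the range $r\ge s$ contributes at most $Ce^{-n|B_s|/8}$. The integral of this bound over the cube is $O(n^{-1/d})$. ∎

### A.6 Proof of Theorem 3

*The optimized objective.* We have $\ell(u)-|\ell(u)-\ell_i|\le\ell_i$, with equality exactly when $\ell(u)\ge\ell_i$. If $\ell_i=1$, then almost surely every neighborhood of $X_i$ carries misclassified points with positive $P_0$-probability. The generator therefore attains equality, and
$$
T=\sum_i\frac{g_i}g\,\ell_i .
$$
Jensen's inequality gives $\sum_iP(V_i)a_i^2\ge F(P_0,h)^2>0$. Since $\hat a\le1$, the last two side conditions hold for large $n$. For $0\le z\le1$,
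$$
z-2\sqrt{\mathsf D}\le\big(\sqrt{z+\mathsf D}-\sqrt{\mathsf D}\big)^2\le z .
$$
Hence $|\mathrm{LB}_n-T|\le\mathsf B+2\sqrt{\mathsf D}$ for large $n$. This also holds when $T<\mathsf B$, since then $\mathrm{LB}_n=0$.

*Fluctuations.* Let $\mathcal C$ be one of the cones from Lemma 1, with apex $X_1$. The set $V_1\cap\mathcal C$ reaches no farther than the nearest other sample point in $\mathcal C$. Thus
$$
\Pr\big(P(V_1\cap\mathcal C)>u\mid X_1\big)\le(1-u)^{n-1}.
$$
Integrating and summing over the cones gives $\mathbb E\sum_iP(V_i)^2\le C/n$. It follows that $\mathbb E\sum_i(g_i/g)^2\le C/n+1/g$. So $\mathsf B+2\sqrt{\mathsf D}=O_{\Pr}(n^{-1/2})$.

Put $T'=\sum_iP(V_i)\ell_i$. Then $\mathbb ET'=\nu_n(e_h)$ and $\mathbb E(T-T')^2\le1/(4g)$. Deleting the $i$-th test point changes $T'$ by at most $P(V_i)$. The Efron–Stein inequality therefore gives $\operatorname{Var}T'\le\mathbb E\sum_iP(V_i)^2\le C/n$. This proves (2).

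*A fixed classifier.* Put $\mu_n=(\nu_n-P)/(\xi_n+n^{-1/2})$ and $\pi(x)=\Pr(Y=1\mid X=x)$. In both cases of the theorem, Theorem 1 shows that the $\mu_n$ are unbounded in total variation. So are the measures $(1-2\pi)\mu_n$, by the condition on the labels.

We use Nikodym's boundedness theorem [12, Section IV.9]: a family of finite signed measures on a $\sigma$-algebra that is bounded on each measurable set is bounded in total variation. It provides a set $A$ for which
$$
\int_A(1-2\pi)\,d\mu_n=\mu_n(e_{\mathbf 1_A})-\mu_n(e_{0})
$$
is unbounded, where $0$ denotes the constant classifier. Hence $\mu_n(e_h)$ is unbounded for $h=\mathbf 1_A$ or for $h=0$.

Replacing $h$ by $1-h$ changes the sign of $\mu_n(e_h)$. We may therefore assume that $\mu_n(e_h)\to+\infty$ along a subsequence. Since $\nu_n\ll P$, this forces $F(P_0,h)=P(e_h)>0$. By (2),
$$
\frac{\mathrm{LB}_n-F(P_0,h)}{\xi_n+n^{-1/2}}=\mu_n(e_h)+O_{\Pr}(1),
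$$
which tends to $+\infty$ in probability along that subsequence. ∎
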